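# On an Exponential Gap between Fractional and Finite-Memory Noise Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional perturbed gradient descent (fPGD) injects increments of fractional Brownian motion into gradient descent. Lucchi et al. [14] observed numerically that it can beat its two Markovian special cases, PGD and Anti-PGD. We determine how large this advantage can be. We compare fPGD with all methods that inject isotropic Gaussian noise produced by a linear recursion with $k$ memory buffers per coordinate. The recursion may follow any schedule fixed in advance, and the step sizes may be chosen adaptively in $[0,2]$. For every Hurst parameter $H\neq\frac12$ and every $k$, we construct a non-convex function on $\mathbb R^d$ with 2-Lipschitz gradient on which fPGD comes within $1$ of the minimum in a number of steps independent of $d$, while each of these methods needs $e^{\Omega(d)}$ steps. The construction applies to general Gaussian noise and shows that every additional buffer can give an exponential speed-up. For a horizon of $N$ steps with $\log\log d\ll\log N\ll\log d$, we find the exact exponent in the trade-off between memory and success probability. The functions are built for this purpose and are tailored to $H$.

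## 1 Introduction

Adding artificial noise to the iterates is a simple way to help gradient descent on a non-convex landscape. Perturbed gradient descent (PGD) adds independent Gaussian vectors [11], and Anti-PGD adds differences of consecutive ones [15]. Lucchi, Proske, Orvieto, Bach and Kersting [14] placed both in a single family, fPGD, driven by fractional Brownian motion (fBM) with Hurst parameter $H$. Their theorems bound the expected supremum of the associated Ornstein–Uhlenbeck process. They also asked whether a non-Markovian member of the family can optimize better than both Markovian ones. They gave a saddle in dimension 400 where this happens in simulations, and left the general question open.

Such an experiment does not tell us how large the advantage can be. Nor does it tell us whether the long memory is needed: a better schedule, or a few stored noise vectors, might do as well. This matters because fBM, unlike PGD and Anti-PGD, has no finite-dimensional Markov state.

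**Contribution.** We answer both questions in the worst case over smooth landscapes. The competing methods use isotropic Gaussian noise from a linear recursion with $k$ buffers per coordinate and non-adaptive coefficients. Their step sizes are arbitrary in $[0,2]$, and they may be designed with full knowledge of the landscape.

Our main result (Theorem 1) starts from any Gaussian noise whose past and future are correlated in more than $k$ directions. It produces a landscape that this noise solves quickly and on which every $k$-buffer method is trapped for a time exponential in $d$. For fPGD with $H\ne\frac12$ and fixed $k$, the gap is $O(1)$ against $e^{\Omega(d)}$ steps. To our knowledge, this is the first proof that fPGD can outperform both PGD and Anti-PGD. Theorem 2 shows that, for non-degenerate noise, the exponent is optimal up to one buffer and factors polynomial in the horizon and the conditioning of the noise. Corollary 6 gives the resulting trade-off for fPGD.

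## 2 Related work

**Correlated noise injection.** Apart from [14, 15], correlated noise has been studied mostly in private learning, where the noise is imposed and correlation limits the harm it does [7, 12]. We take the word "buffer" from Dvijotham et al. [10], who generate near-optimal noise for $N$ private running sums with $O(\log^2N)$ buffers.

**Exponential separations.** Du et al. [9] built a landscape on which gradient descent is exponentially slower than PGD. Ozgul et al. [16] showed that a decaying learning rate can be exponentially faster than a constant one. Their result is a reason to allow arbitrary schedules in a lower bound. Using some parameters as the memory of a computation run by gradient descent is a known device, see for instance [1].

**Markovian approximation of fractional processes.** Approximations by finitely many Ornstein–Uhlenbeck or autoregressive components go back to Carmona and Coutin [6]; see [3, 18] for rates and numerics. Song [17] proves lower bounds for finite-state prediction of long-memory sequences. The link between state dimension and the rank of past–future covariances is classical [2, 8], and the decay of the corresponding singular values is governed by Zolotarev numbers [4].

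Theorem 2 and Lemma 4 use these standard tools, and we claim no novelty for their technique. The new part is Theorem 1. It does not follow from an inapproximability result, since an optimizer does not have to imitate the noise of fPGD in order to reach the minimum.

## 3 Background

**Noise injection.** We study iterations of the form
$$x_0=0,\qquad x_{n+1}=x_n-\eta_n\nabla f(x_n)+\xi_n, \tag{1}$$
where the noise is *isotropic*: its $d$ coordinates are independent copies of one scalar sequence. Given a centered Gaussian sequence $\zeta=(\zeta_n)_{n\ge0}$ and $\sigma>0$, we write $\mathrm{PGD}(\zeta,\sigma)$ for (1) with $\eta_n=1$ and scalar noise $\sigma\zeta$.

An fBM $B^H$ is the centered Gaussian process with $B^H_0=0$ and $\mathbb E(B^H_t-B^H_s)^2=|t-s|^{2H}$. With $\zeta^H_n=B^H_{n+1}-B^H_n$, the method $\mathrm{PGD}(\zeta^H,\sigma)$ is fPGD with unit step size.

**Noise with finite memory.** The following class contains the Markovian baselines.

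**Definition 1.** A scalar sequence $(\xi_n)$ *has $k$ buffers* if
$$(\xi_n,S_{n+1})=F_nS_n+G_nz_n,\qquad S_0=0\in\mathbb R^k,$$
where the $z_n$ are independent standard Gaussian vectors and $F_n,G_n$ are arbitrary deterministic matrices. A *$k$-buffer method* is an iteration (1) whose scalar noise has $k$ buffers and whose step sizes lie in $[0,2]$. The step size $\eta_n$ may depend on everything drawn up to step $n$ and on independent randomness.

PGD with any noise schedule has no buffers. Gaussian Anti-PGD with any schedule has one. Autoregressions of order $k$ and sums of $k$ sampled Ornstein–Uhlenbeck processes have $k$. No bound is placed on the size of the noise.

**Past–future singular values.** Let $\mathrm{sv}_j$ denote the $j$-th largest singular value, taken to be zero if the matrix has fewer than $j$.

**Definition 2.** For $k\ge0$ and $N\geq3$,
$$\mu_k(\zeta,N)=\max_{1\le p\le N-2}\ \mathrm{sv}_{k+1}\Big(\big(\mathrm{Cov}(\zeta_s,\zeta_t)\big)_{0\le s<p<t<N}\Big).$$

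The time $p$ itself belongs to neither the past nor the future.

## 4 Analysis

### 4.1 Preliminaries

Let $\mathcal F_d$ be the set of functions $f:\mathbb R^d\to\mathbb R$ with $\min f=0$ and 2-Lipschitz gradient. A method *solves $f$ within $T$ steps* if $f(x_n)\le1$ for some $n\le T$. Our landscapes have curvature $1$ in some directions, so $[0,2]$ contains the whole classical range of stable step sizes. All proofs not given here are in Appendix A.

### 4.2 General Gaussian noise

**Theorem 1 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $\zeta$ be a centered Gaussian sequence with variances at most $1$. Let $k\geq 0$, $N\ge3$, $d\ge1$, assume $\mu=\mu_k(\zeta,N)>0$, and put*
$$\Lambda=d\mu^2/N^{17}.$$
*Then there are $f\in\mathcal F_d$ with $f(0)\le CN^7$, a noise level $\sigma>0$, and an integer $M\le C(N+\log^+(1/\mu))$ such that:*

*(i) $\mathrm{PGD}(\zeta,\sigma)$ solves $f$ within $M$ steps with probability at least $1-CNM^2e^{-c\Lambda}$.*

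*(ii) Every $k$-buffer method satisfies, for every $T\ge1$,*
$$\mathbb P\Big(\min_{n\le T}f(x_n)<\tfrac12N^6\Big)\le CNT^2e^{-c\Lambda}.$$

**Theorem 2 (Upper bound).** *Let $\zeta$ be as above, and assume that the covariance matrix of $(\zeta_0,\dots,\zeta_{N-1})$ has smallest eigenvalue $\lambda>0$. Put*
$$\Lambda'=2dN^4\lambda^{-3}\mu_k(\zeta,N)^2.$$
*There is a sequence $\tilde\zeta$ with $k+1$ buffers, independent of the choice of $d$, $f$ and $\sigma$, with the following property. If an event determined by $x_0,\dots,x_N$ has probability $q$ under $\mathrm{PGD}(\zeta,\sigma)$ and $\tilde q$ under $\mathrm{PGD}(\tilde\zeta,\sigma)$, then $|q-\tilde q|\le\sqrt{\Lambda'/2}$. If $q\ge\frac12$, then also $\tilde q\ge\frac14e^{-2\Lambda'}$.*

Both exponents equal $d\mu_k^2$ up to powers of $N$ and $\lambda$. We have not tried to optimize these powers.

**Corollary 3 (Every buffer counts).** *For every $k\ge0$ and all large $d$, some $f\in\mathcal F_d$ is solved by a $(k+1)$-buffer method within $C(k+1)$ steps with probability $1-e^{-c_kd}$, while every $k$-buffer method solves it within $e^{c_kd}$ steps with probability at most $e^{-c_kd}$. Here $c_k>0$ depends only on $k$.*

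*Proof.* Let $\zeta_0,\dots,\zeta_k$ be independent standard Gaussians. Set $\zeta_{k+2+i}=\zeta_i$ for $0\le i\le k$, and let all other terms vanish. This sequence has $k+1$ buffers. For $N=2k+3$ and $p=k+1$, the matrix in Definition 2 is the identity of size $k+1$. Apply Theorem 1. ∎

### 4.3 Fractional noise

**Lemma 4.** *Let $H\in(0,1)\setminus\{\frac12\}$. There is $c_H>0$ such that, for $k\geq1$ and $N\ge60k$,*
$$\mu_k(\zeta^H,N)\ge c_HN^{-4}\exp\Big(-\frac{\pi^2k}{\log(N/(18k))}\Big).$$
*For all $k\ge0$ and $N\ge3$,*
$$\mu_k(\zeta^H,N)\le4e^2N\exp\Big(-\frac{\pi^2k}{\log(8N+4)}\Big).$$

**Theorem 5 (Lower and upper bound, fPGD).** *Let $H\in(0,1)\setminus\{\frac12\}$. There is $C=C(H)\geq1$ such that the following holds for $k\ge1$, $N\ge3Ck$ and $d\geq1$. Put*
$$\Lambda_-=dN^{-C}\exp\Big(-\frac{2\pi^2k}{\log(N/(Ck))}\Big),\qquad \Lambda_+=dN^{C}\exp\Big(-\frac{2\pi^2k}{\log(8N+4)}\Big).$$

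*(i) There is $f\in\mathcal F_d$ that fPGD, with unit step and a suitable $\sigma$, solves within $N$ steps with probability at least $1-N^Ce^{-\Lambda_-}$. For every $T\geq1$, every $k$-buffer method solves $f$ within $T$ steps with probability at most $N^CT^2e^{-\Lambda_-}$.*

*(ii) If fPGD with unit step solves some $f\in\mathcal F_d$ within $N$ steps with probability $q\ge\frac12$, then a $k$-buffer method does so with probability at least $\max\{\frac14e^{-\Lambda_+},\,q-\sqrt{\Lambda_+}\}$.*

To summarize the two parts, define
$$Q(k,N,d)=\inf_f\ \sup_{k\text{-buffer methods}}\mathbb P(\text{the method solves }f\text{ within }N\text{ steps}).$$
The infimum runs over those $f\in\mathcal F_d$ that fPGD, with unit step and some $\sigma$, solves within $N$ steps with probability at least $\frac12$.

**Corollary 6.** *Fix $H\ne\frac12$ and let $d\to\infty$.*

*(a) Fix $k\ge1$. There are $N$ and $c>0$, independent of $d$, and landscapes that fPGD solves within $N$ steps with probability $1-e^{-cd}$, but that no $k$-buffer method solves within $e^{cd}$ steps with probability above $e^{-cd}$. Moreover, $Q(k,N,d)=e^{-\Theta(d)}$.*

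*(b) There are $\gamma,c,C'>0$ such that the following holds for $N=\lceil d^\gamma\rceil$. Some landscapes that fPGD solves within $N$ steps with probability $1-o(1)$ are solved within $e^{\sqrt d}$ steps with probability $o(1)$ by every method with $c\log^2d$ buffers. On the other hand, $Q(\lceil C'\log^2d\rceil,N,d)\ge\frac12-o(1)$.*

*(c) Suppose that $\log\log d\ll\log N\ll\log d$, that $k\ge1$, and that $k=(\alpha+o(1))\frac{\log N\log d}{2\pi^2}$. Then*
$$Q(k,N,d)=\exp\big(-d^{\,1-\alpha+o(1)}\big)\quad\text{if }0\le\alpha<1,\qquad Q(k,N,d)\ge\tfrac12-o(1)\quad\text{if }\alpha>1.$$

Part (a) with $k=1$ covers PGD and Anti-PGD with all noise schedules at once. It also applies to $H>\frac12$, a range for which [14] found no use.

**Remark 1 (Quadratics hide the effect).** The model analyzed in [14] is $dX_t=-AX_t\,dt+dB^H_t$. For symmetric $A$ and deterministic $X_0$, the variance of $X_T$ along an eigenvector with eigenvalue $a$ is, by [13],
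$$H\int_0^Tz^{2H-1}\big(e^{-az}+e^{-a(2T-z)}\big)dz.$$
A change of variables turns this into $\int_0^Te^{-2a(T-t)}\sigma(t)^2dt$ with $\sigma(t)^2=2H\,(2\min\{t,T-t\})^{2H-1}$. Hence Brownian noise with this one schedule reproduces the law of $X_T$ on every quadratic. Once schedules are allowed, the final state of that model cannot exhibit a gap.

## 5 The landscape

**Idea.** Split the coordinates into large blocks $y_i$, and let them move on a plateau. If block $i$ receives the noise $\Delta W$, its squared norm changes by $\|\Delta W\|^2+2\langle y_i,\Delta W\rangle$. The first term is nearly the same for all blocks. In the second term, only the part of $\Delta W$ that can be predicted from the buffers matters, and this part has $k$ degrees of freedom. So a $k$-buffer method moves the vector $(\|y_i\|^2)_i$ close to an affine space of dimension $k+1$.

We release the blocks onto the plateau one at a time. Under the noise $\zeta$, the vector of squared norms then visits a sequence of checkpoints that no $k$-buffer method can all reach. Each checkpoint opens a latch, and the minimum requires every latch to be open.

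**Parameters.** Let $p$ attain the maximum in Definition 2, and let $\Gamma$ be the corresponding matrix. Put $I=\{0,\dots,p\}$ and $J=\{p+1,\dots,N\}$. The checkpoints are the columns of
$$K_{ij}=\mathrm{Var}(\zeta_i+\dots+\zeta_{j-1})\le N^2,\qquad i\in I,\ j\in J.$$
Expanding the variances gives
$$K_{i,j+1}-K_{i,j}-K_{i+1,j+1}+K_{i+1,j}=2\Gamma_{ij}\qquad(0\le i<p<j<N). \tag{2}$$
Set
$$m=\Big\lfloor\frac d{2N}\Big\rfloor,\quad\sigma=m^{-1/2},\quad\varepsilon=\frac\mu{4N},\quad\delta=\frac\varepsilon{N^2},\quad D=\frac{N^3}\delta .$$
Since $\mu\le\|\Gamma\|_F\le N/2$, we have $\varepsilon\le\frac18$.

The variable $x$ consists of blocks $w\in\mathbb R^m$ and $y_i\in\mathbb R^m$ for $i\in I$, a scalar $a=N^2\theta$, and scalars $b_j=\delta u_j$ for $j\in J$. We call $\theta$ the *clock* and the $u_j$ the *latches*. There are at most $N$ blocks and $N$ scalars. The remaining coordinates are unused.

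**Components.** Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

- The clock potential $P$ is given by $P(N+3)=0$ and $P'(\theta)=\max\{-1,\min\{\theta-N-3,1\}\}$.
- The curvature of block $i$ is $\lambda_i(\theta)=\varphi(4(\theta-i))$. It equals $1$ for $\theta\le i+\frac14$ and $0$ for $\theta\ge i+\frac12$.
- The function $h$ on $\mathbb R^m$ is radial, with $h(0)=0$ and radial derivative $\min\{r,4N-r\}^+$ at radius $r$. Thus $h(y)=\frac12\|y\|^2$ for $\|y\|\le2N$.
- The latch potential $U$ is given by $U(3+2D)=0$ and
$$U'(u)=\begin{cases}\max\{u,-1\},&u\le1,\\ 1,&1\le u\le2,\\ 3-u,&2\le u\le3+D,\\ u-3-2D,&u\ge3+D.\end{cases}$$
It has a shallow well at $0$ and a deep well at $3+2D$. We have $U(3)=D^2$, and $U\ge D^2-2$ on $(-\infty,3]$.
- The push on a latch comes from $\psi(u)=\int_u^\infty\min\{5,\frac14(21-|t|)^+\}\,dt$. This function is non-negative and bounded, with $\psi'=-5$ on $[-1,1]$ and $|\psi''|\le\frac14$.
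- Checkpoint $j$ is detected by
$$\chi_j(x)=\varphi\big(64(\theta-j)^2\big)\ \varphi\Big(\varepsilon^{-2}\sum_{i\in I}\big(\|y_i\|^2-K_{ij}\big)^2\Big).$$

**The objective.** Define
$$g(x)=N^4P(\theta)+\tfrac12\|w\|^2+\sum_{i\in I}\lambda_i(\theta)h(y_i)+\delta^2\sum_{j\in J}\big(U(u_j)+\psi(u_j)\chi_j(x)\big),\qquad f=\Psi\circ g. \tag{3}$$
Here $\Psi(t)=t$ for $t\le N^8$, and $\Psi'(t)=\big(1-\frac18\log(t/N^8)\big)^+$ for $t\ge N^8$.

The block $w$ and the clipping $\Psi$ protect the latches against large noise. Isotropic noise strong enough to move a latch also throws $w$ into the region where $f$ is constant. To come back, the method has to cancel that noise, which returns the latch as well.

## 6 Conclusion

The advantage of non-Markovian noise observed in [14] can be exponential in the dimension. It survives all noise schedules and adaptive stable step sizes, and it cannot be removed with a bounded number of buffers. In the worst case its size is governed by one singular value of the past–future covariance.

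The result has clear limits. The landscape is artificial and is tuned to $H$ and $\sigma$, so it says nothing about typical training losses. The lower bound does not cover noise that couples coordinates, noise generators that react to the trajectory, or momentum on the gradients. Whether a comparable gap occurs on a natural learning problem remains open.

## A Analysis

### A.1 Preliminaries

In A.1 and A.2, the constants in $O(\cdot)$ are absolute and $N$ exceeds a large absolute constant $N_0$. This loses no generality, since replacing a smaller $N$ by $N_0$ does not decrease $\mu$ and only changes $c$ and $C$. We also assume $d\ge2N$. Otherwise $\Lambda<1$, and Theorem 1 is trivial.

**Lemma 7 (Properties of the landscape).**

*(a) If $\chi_j(x)>0$, then $|\theta-j|<\frac14$, and every $i\in I$ satisfies $\big|\|y_i\|^2-K_{ij}\big|\le\sqrt2\,\varepsilon$ and $\|y_i\|\le2N$.*

*(b) $\nabla_wg=w$, $\ \delta^{-1}\partial_{b_j}g=U'(u_j)+\psi'(u_j)\chi_j$, and $N^{-2}\partial_ag=P'(\theta)+O(N^{-2})$.*

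*(c) If $\theta\ge p+\frac12$, then $\|\nabla_{y_i}g\|=O(\varepsilon/N^3)$ for all $i$.*

*(d) $f\in\mathcal F_d$ and $f(0)\le2N^7$.*

*Proof.* Part (a) is immediate from the definition of $\chi_j$. By (a) and the chain rule,
$$\|\nabla\chi_j\|=O(N/\varepsilon),\qquad\|\nabla^2\chi_j\|=O(N^2/\varepsilon^2),\qquad|\partial_\theta\chi_j|=O(1).$$
Moreover, $0\le h\le4N^2$, $\|\nabla h\|\le2N$, and $\nabla h$ is 1-Lipschitz. Near any point, at most one $\lambda_i$ is non-constant and at most one $\chi_j$ is non-zero. This gives (b). If $\theta\ge p+\frac12$, all $\lambda_i$ vanish, so the force on $y_i$ is $O(\delta^2N/\varepsilon)=O(\varepsilon/N^3)$. This is (c).

For (d), note that $\nabla g$ is locally Lipschitz. Almost everywhere, $\nabla^2g$ is the sum of a block-diagonal matrix and a remainder. The diagonal blocks are $P''$, $I_m$, $\lambda_i\nabla^2h$ and $U''+\psi''\chi_j$, all of norm at most $\frac54$. The remainder collects the terms in which some $\lambda_i$ or $\chi_j$ is differentiated. Its norm is
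$$O\big(N/N^2+N^2/N^4+\delta N/\varepsilon+\delta^2N^2/\varepsilon^2\big)=O(1/N).$$
Hence $\nabla g$ is $\frac32$-Lipschitz. Since $g\ge0$, it follows that $\|\nabla g\|^2\le3g$. As $0\le\Psi'\le1$ and $|\Psi''(t)|\le1/(8t)$, the gradient $\nabla f=\Psi'(g)\nabla g$ has Lipschitz constant at most $\frac32+\frac38<2$.

The function $g$ vanishes when $\theta=N+3$, $w=0$ and all $u_j=3+2D$. Finally, $g(0)\le N^4(N+3)+N\delta^2D^2\le2N^7$. ∎

**Concentration.** Put $\rho=\varepsilon/N^7$, so that $m\rho^2\ge\Lambda/64$. For $s<t$, let $W_{s,t}=\xi_s+\dots+\xi_{t-1}$, and let $V_{s,t}$ be the variance of one of its coordinates. A superscript selects a block or a scalar coordinate. Consider the inequalities
$$\big|\|W^{\bullet}_{s,t}\|^2-mV_{s,t}\big|\le\rho\,mV_{s,t}\qquad\text{for each block }\bullet, \tag{E1}$$
$$|W^{\bullet}_{s,t}|\le\rho\sqrt{mV_{s,t}}\qquad\text{for each scalar }\bullet. \tag{E2}$$
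By the standard chi-square and Gaussian tail bounds, each one fails with probability at most $2e^{-m\rho^2/8}\le2e^{-\Lambda/512}$.

### A.2 Lower bound

#### Proof of Theorem 1(i)

Let $M=N+\lceil3\log D\rceil+5$. Since $D=4N^6/\mu$, this is of the stated size. With probability at least $1-4NM^2e^{-\Lambda/512}$, the inequalities (E1) and (E2) hold for all $s<t\le M$. Assume that they do.

Since $mV_{n,n+1}\le1$, one step of noise moves $\theta$ by at most $\rho/N^2$ and each latch by at most $\rho/\delta=N^{-5}$. We prove the following statements by induction on $n\le M$.

1. $|\theta_n-\min\{n,N+3\}|\le\min\{n,N+3\}\,\rho/N^2<\frac18$.
2. For $n\geq1$ we have $w_n=\xi^w_{n-1}$. Moreover, $y_i(n)=\xi^{y_i}_{n-1}$ for $1\le n\le i$, and $y_i(n)=W^{y_i}_{i,n}$ for $n>i$.
3. $|u_j(n)|\le1$ for $n\le j$, and $4\le u_j(n)\le4+2D$ for $n>j$.

They hold at $n=0$. Assume that they hold at $n$. Then $g(x_n)=O(N^7)$, so $\nabla f(x_n)=\nabla g(x_n)$.

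By statement 1, each $\lambda_i$ is constant near $\theta_n$. It equals $1$ if $n\le i$ and $0$ otherwise. Also, $\chi_j$ vanishes near $x_n$ unless $n=j$. If $n=j$, then $mV_{i,j}=K_{ij}$, so statement 2 and (E1) give
$$\sum_i\big(\|y_i(j)\|^2-K_{ij}\big)^2\le N^5\rho^2<\varepsilon^2.$$
Thus $\chi_j=1$ near $x_j$. In all cases the derivatives of the $\lambda_i$ and the $\chi_j$ vanish at $x_n$.

The gradient step therefore acts on the clock by $\theta\mapsto\theta-P'(\theta)$. This map is 1-Lipschitz, is constant on $[N+2,N+4]$, and sends $\min\{n,N+3\}$ to $\min\{n+1,N+3\}$. This proves statement 1 at $n+1$.

The step resets $w$ to zero. It resets $y_i$ to zero if $n\le i$, because then $\|y_i(n)\|\le2N$. It leaves the other blocks unchanged. This proves statement 2.

The step sends $u_j$ to $0$ if $n<j$ and to $5$ if $n=j$. For $n>j$, it doubles $u_j-3$ if $u_j-3\le D$, and otherwise sends $u_j$ to $3+2D$. This proves statement 3.

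Including the noise, $u_j-3$ grows by a factor of at least $\frac32$ per step from time $j+1$ until it reaches $D$, and then it stays above $D$. So the gradient step taken at time $M-1$ lands exactly on a zero of $g$. Consequently
$$f(x_M)\le\tfrac12\big(1+\rho+N\rho^2\big)\le1.\qquad∎$$

#### Proof of Theorem 1(ii)

**Step 1: the good event.** By Definition 1, in each coordinate the sum $W_{s,t}$ equals $\langle\beta_{s,t},S_s\rangle+R_{s,t}$. Here $\beta_{s,t}\in\mathbb R^k$ is deterministic, and $R_{s,t}$ is a linear function of $z_s,\dots,z_{t-1}$ with variance at most $V_{s,t}$. For block $i$ this reads
$$W^{y_i}_{s,t}=S^i_s\beta_{s,t}+R^i_{s,t},$$
where $S^i_s$ is the $m\times k$ matrix of buffer contents. The vector $R^i_{s,t}$ is independent of $x_s$. Conditioning on $x_s$ shows that
$$|\langle y_i(s),R^i_{s,t}\rangle|\le\rho\,\|y_i(s)\|\sqrt{mV_{s,t}} \tag{E3}$$
fails with probability at most $2e^{-m\rho^2/2}$.

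Outside an event of probability $6NT^2e^{-\Lambda/512}$, the inequalities (E1)–(E3) hold for all $s<t\le T$. We assume this from now on. The rest of the proof is deterministic, so the inequalities may be used at random times.

**Step 2: the scalars receive little noise.** Put $\tilde\eta_n=\eta_n\Psi'(g(x_n))\in[0,2]$, so that
$$x_{n+1}=x_n-\tilde\eta_n\nabla g(x_n)+\xi_n.$$
Call a time $n\le T$ *active* if $g(x_n)<e^8N^8$. Time $0$ is active. At inactive times, $\tilde\eta_n=0$ and $f(x_n)\ge N^8$. At active times, $\|w_n\|\le80N^4$. Write $\tau_{s,t}=\sum_{s\le n<t}\tilde\eta_n$.

Let $s<t$ be active. From $w_t-w_s=W^w_{s,t}-\sum_{s\le n<t}\tilde\eta_nw_n$ we get
$$\|W^w_{s,t}\|\le80N^4(2+\tau_{s,t}).$$
By (E1), $\sqrt{mV_{s,t}}=O(N^4)(2+\tau_{s,t})$. We insert this in (E2), use $\rho/\delta=N^{-5}$, and apply Lemma 7(b). The result is
$$\Big|\theta_t-\theta_s+\sum_{s\le n<t}\tilde\eta_nP'(\theta_n)\Big|\le\frac{2+\tau_{s,t}}{50}, \tag{4}$$
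$$\Big|u_j(t)-u_j(s)+\sum_{s\le n<t}\tilde\eta_n\big[U'+\chi_j(x_n)\psi'\big](u_j(n))\Big|\le\frac{2+\tau_{s,t}}{50}. \tag{5}$$

**Step 3: a latch stays closed unless its checkpoint is visited.** Suppose that, for some $j$, we have $\chi_j(x_n)=0$ at all active times. We claim that $u_j\le2$ at all active times.

If not, let $t$ be the first active time with $u_j(t)>2$. Let $s<t$ be the last active time before $t$ with $u_j(s)\le1$. We have $u-\eta U'(u)\le1$ whenever $u\le1$ and $\eta\in[0,2]$. At the active times strictly between $s$ and $t$, we have $U'(u_j)=1$. Since $\tau_{s,t}\le2+\tau_{s+1,t}$, inequality (5) gives
$$u_j(t)\le1-\tau_{s+1,t}+\frac{4+\tau_{s+1,t}}{50}<2,$$
a contradiction.

Hence $g(x_n)\ge\delta^2(D^2-2)\ge\frac12N^6$ at active times, and so $f(x_n)\ge\frac12N^6$ for all $n\le T$. It remains to show that such a $j$ exists.

Suppose instead that for every $j\in J$ there is an active time $n_j$ with $\chi_j(x_{n_j})>0$. Let $s=\min_jn_j$ and $t=\max_jn_j$.

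**Step 4: the visits occur during one short stay on the plateau.** By Lemma 7(a), $\theta_s\ge p+\frac34$ and $\theta_t\le N+\frac14$.

Suppose that some active $n\in[s,t)$ has $\theta_n>N+2$, and take the last such $n$. We have $\theta-\eta P'(\theta)\ge N+2$ whenever $\theta\ge N+2$ and $\eta\in[0,2]$. At the active times strictly between $n$ and $t$, we have $P'=-1$. Then (4) gives
$$\theta_t\ge N+2+\tau_{n+1,t}-\frac{4+\tau_{n+1,t}}{50}>N+1,$$
which is false.

Therefore $P'(\theta_n)=-1$ at all active $n\in[s,t]$. Using (4) again,
$$\theta_n\ge\theta_s-\tfrac1{25}+\tfrac12\tau_{s,n}$$
at these times. In particular $\theta_n\ge p+\frac12$ at all of them, and $\tau_{s,t}\le2N$. Lemma 7(c) now yields, for all $i$ and $j$,
$$y_i(n_j)=y_i(s)+W^{y_i}_{s,n_j}+e_{ij},\qquad\|e_{ij}\|=O(\varepsilon/N^2). \tag{6}$$
When $n_j=s$, the quantities $W,V,\beta,R$ are understood to be zero.

**Step 5: the rank obstruction.** By Lemma 7(a), both $y_i(s)$ and $y_i(n_j)$ have norm at most $2N$. So (6) and (E1) give $mV_{s,n_j}=O(N^2)$.

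Put $\alpha_i=(S^i_s)^\top y_i(s)\in\mathbb R^k$. Taking squared norms in (6) and using (E1) and (E3), we obtain
$$\|y_i(n_j)\|^2=\|y_i(s)\|^2+mV_{s,n_j}+2\langle\alpha_i,\beta_{s,n_j}\rangle+O(\varepsilon/N+\rho N^2).$$
By Lemma 7(a), the left side is within $\sqrt2\,\varepsilon$ of $K_{ij}$. Hence
$$K_{ij}=\|y_i(s)\|^2+mV_{s,n_j}+2\langle\alpha_i,\beta_{s,n_j}\rangle+E_{ij},\qquad|E_{ij}|\le2\varepsilon.$$

Now take the double difference (2). The first term depends only on $i$ and the second only on $j$, so both cancel. The third term gives a matrix of rank at most $k$. The last term gives a $p\times(N-1-p)$ matrix with entries bounded by $8\varepsilon$, whose norm is at most $4N\varepsilon$. Thus
$$2\mu=\mathrm{sv}_{k+1}(2\Gamma)\le4N\varepsilon=\mu,$$
which contradicts $\mu>0$. ∎

### A.3 Upper bound

#### Proof of Theorem 2

We truncate the state one step at a time, as in time-varying model reduction [8]. Write $\mu=\mu_k(\zeta,N)$, and let $\Sigma=LL^\top$ be the Cholesky factorization of the covariance matrix. Then $(\zeta_n)_{n<N}$ has the law of $Lz$, with $z$ standard Gaussian.

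Let $L_n$ be the leading $n\times n$ block of $L$, and let $A_n$ be the block below it. The covariance between $(\zeta_t)_{n\le t<N}$ and $(\zeta_s)_{s<n}$ equals $A_nL_n^\top$. Up to transposition, this is the matrix of Definition 2 at $p=n$ with one extra row. So its $(k+2)$-th singular value is at most $\mu$. Since $\|L_n^{-1}\|\le\lambda^{-1/2}$, there is an orthogonal projection $\Pi_n$ of rank at most $k+1$ with
$$\|(I-\Pi_n)A_n\|\le\mu/\sqrt\lambda.$$

Let $\ell_n$ be column $n$ of $L$, from the diagonal down. The predictions $Y_n=A_n(z_s)_{s<n}$ satisfy $Y_0=0$ and $(\zeta_n,Y_{n+1})=Y_n+\ell_nz_n$. Define
$$\tilde Y_0=0,\qquad(\tilde\zeta_n,Y'_{n+1})=\tilde Y_n+\ell_nz_n,\qquad\tilde Y_{n+1}=\Pi_{n+1}Y'_{n+1},$$
and set $\tilde\zeta_n=0$ for $n\ge N$. The state $\tilde Y_n$ lies in a deterministic space of dimension at most $k+1$, so $\tilde\zeta$ has $k+1$ buffers.

We have
$$Y_{n+1}-\tilde Y_{n+1}=(I-\Pi_{n+1})Y_{n+1}+\Pi_{n+1}(Y_{n+1}-Y'_{n+1}).$$
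By induction, the linear map $z\mapsto Y_n-\tilde Y_n$ has norm at most $n\mu/\sqrt\lambda$. Hence $(\tilde\zeta_n)_{n<N}=\tilde Lz$, where $\tilde L-L$ is strictly lower triangular and
$$\|\tilde L-L\|_F\le N^{3/2}\mu/\sqrt\lambda.$$

If $N^{3/2}\mu\le\lambda/2$, then $\|\tilde L^{-1}\|\le2/\sqrt\lambda$. Since $\tilde L^{-1}L$ is triangular with unit diagonal, the relative entropy over the first $N$ terms is
$$\mathrm{KL}(\zeta\,\|\,\tilde\zeta)=\tfrac12\|\tilde L^{-1}(L-\tilde L)\|_F^2\le2N^3\mu^2/\lambda^2.$$
If $N^{3/2}\mu>\lambda/2$, we take $\tilde\zeta$ to be standard white noise instead. Then
$$\mathrm{KL}(\zeta\,\|\,\tilde\zeta)=\tfrac12(\mathrm{tr}\,\Sigma-N-\log\det\Sigma)\le\frac N{2\lambda}\le\frac{2N^4\mu^2}{\lambda^3}.$$

As $\lambda\le1$, in both cases the relative entropy over $d$ independent coordinates is at most $\Lambda'$. The iterates are functions of the noise. Pinsker's inequality gives the first claim. The data-processing inequality gives $\Lambda'\ge q\log(1/\tilde q)-\log2$, which implies the second. ∎

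### A.4 Fractional noise

#### Proof of Lemma 4

For $t\ge0$, the power $t^{2H}$ equals $\Gamma(-2H)^{-1}\int_0^\infty(e^{-tv}-1)\,v^{-1-2H}dv$ when $H<\frac12$. When $H>\frac12$, the same formula holds with $tv$ added inside the bracket. Taking second differences gives, for integers $l\ge0$,
$$\mathrm{Cov}(\zeta^H_0,\zeta^H_{l+2})=\pm\kappa_H\int_0^\infty e^{-lv}\,e^{-v}(1-e^{-v})^2v^{-1-2H}\,dv,\qquad\kappa_H=\frac1{2|\Gamma(-2H)|}, \tag{7}$$
with a sign that does not depend on $l$.

Let $\mathsf H_n$ be the $n\times n$ matrix with entries $|\mathrm{Cov}(\zeta^H_0,\zeta^H_{i+j+2})|$, $0\le i,j<n$. It is positive semidefinite by (7). Up to sign and the order of rows, each matrix in Definition 2 is a submatrix of $\mathsf H_N$. The one with $p=n:=\lfloor(N-1)/2\rfloor$ contains $\mathsf H_n$.

**Lower estimate.** Put $r=k+2$ and $\omega=\log(n/(2r))/(r-1)$. Our assumptions give $n/(2r)\ge N/(18k)>e$. Define integers $t_1=2$ and $t_{i+1}=\lceil e^\omega t_i\rceil$. Then $t_r\le2re^{\omega(r-1)}=n$.

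Let $\mathsf C$ be the $r\times r$ matrix with entries $1/(t_i+t_j)$. Cauchy's determinant formula gives
$$(\mathsf C^{-1})_{ii}=2t_i\prod_{j\ne i}\Big(\frac{t_i+t_j}{t_i-t_j}\Big)^2\le2n\prod_{l\ge1}\coth^4\frac{l\omega}2\le2n\,e^{\pi^2/\omega}.$$
The last step uses $\sum_{l\geq1}\log\coth\frac{l\omega}2\le\frac1\omega\int_0^\infty\log\coth\frac v2\,dv=\frac{\pi^2}{4\omega}$. So the smallest eigenvalue of $\mathsf C$ is at least $1/\mathrm{tr}\,\mathsf C^{-1}\ge e^{-\pi^2/\omega}/(2nr)$.

For $a\in\mathbb R^r$ with $\sum_ia_i=0$, write
$$\sum_ia_ix^{t_i-2}=(1-x)\sum_{l<n}b_lx^l.$$
The $b_l$ are partial sums of the $a_i$, so $\|b\|^2\le nr\|a\|^2$. These vectors $b$ form a space of dimension $k+1$. By (7) and the inequality $e^{-v}v^{-1-2H}\ge e^{-4v}$,
$$b^\top\mathsf H_nb\ge\kappa_H\int_0^\infty\Big(\sum_ia_ie^{-t_iv}\Big)^2dv=\kappa_H\,a^\top\mathsf Ca\ge\frac{\kappa_H\,e^{-\pi^2/\omega}}{2n^2r^2}\|b\|^2.$$
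Finally, $\pi^2/\omega\le\pi^2k/\log(N/(18k))+\pi^2$. The min–max principle gives the claim.

**Upper estimate.** We use the following result of [4, Corollary 3.2, the display after it, and Theorem 3.3]. For $\beta>1$ and $k\geq1$, there is a rational function $R$ of degree at most $k$ such that $|R|=1$ on the imaginary axis and
$$|R|^2\le Z:=4e^{-\pi^2k/\log(4\beta)}\quad\text{on }[1,\beta].$$
For $k=0$, take $R=1$.

Put $\varrho=1+1/N$ and $\beta=2N+1$. The function $\tilde R(x)=R\big(\frac{\varrho+x}{\varrho-x}\big)$ has modulus $1$ on the circle $|x|=\varrho$, and $|\tilde R|^2\le Z$ on $[0,1]$.

Consider the polynomials $\pi_b(x)=\sum_{l<N}b_lx^l$, $b\in\mathbb C^N$, that vanish at the zeros of $\tilde R$ inside this circle, with multiplicity. They form a subspace of codimension at most $k$. The maximum principle applied to $\pi_b/\tilde R$ gives
$$|\pi_b(x)|^2\le Z\,N\varrho^{2N}\|b\|^2\le e^2NZ\|b\|^2\qquad\text{for }x\in[0,1].$$
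By (7), $b^*\mathsf H_Nb$ is the integral of $|\pi_b|^2$ against a positive measure on $[0,1]$ of mass $|\mathrm{Cov}(\zeta^H_0,\zeta^H_2)|\le1$. Hence $\mathrm{sv}_{k+1}(\mathsf H_N)\le e^2NZ$. ∎

#### Proof of Theorem 5

For (i), apply Theorem 1 with horizon $N_1=\lfloor N/C_1\rfloor$. If $N_1\ge60k$, then Lemma 4 gives $\log^+(1/\mu)=O_H(N_1)$. So $M\le N$ when $C_1=C_1(H)$ is large enough. Now choose $C$ large enough that $N\ge3Ck$ implies $N_1\ge60k$ and $N_1/(18k)\ge N/(Ck)$. The lower estimate in Lemma 4 gives $c\Lambda\ge\Lambda_-$ after a further increase of $C$.

For (ii), recall from [5, Proposition 2.1] that the spectral density of $\zeta^H$ is a positive constant times
$$(1-\cos v)\sum_{l\in\mathbb Z}|v+2\pi l|^{-1-2H}.$$
On $[-\pi,\pi]$ it is therefore at least a positive constant times $1-\cos v$. The $N\times N$ Toeplitz matrix with symbol $1-\cos v$ has smallest eigenvalue $1-\cos\frac\pi{N+1}$. Hence $\lambda\ge c'_HN^{-2}$. Apply Theorem 2 with $k-1$ in place of $k$. The upper estimate in Lemma 4 gives $2\Lambda'\le\Lambda_+$ for large $C$. ∎

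#### Proof of Corollary 6

For (a), take $N=\lceil3Ck\rceil$. Both $\Lambda_-$ and $\Lambda_+$ are then positive constants times $d$.

For (b), take $\gamma=1/(4C)$. For large $d$ we have $\Lambda_-\ge d^{0.6}$ when $1\le k\le c\log^2d$ with $c$ small. We have $\Lambda_+\to0$ when $k=\lceil C'\log^2d\rceil$ with $C'$ large.

For (c), the assumptions give $N^C=d^{o(1)}$ and $\log k=o(\log N)$. So $N\ge3Ck$ eventually, and $\Lambda_\pm=d^{\,1-\alpha+o(1)}$.

In each case the claim follows from Theorem 5. ∎
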